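# Beyond Distinguishability: Sharp Parameter Learning Rates for Deviations from an Arbitrary Black Box Density

Claude

*Autonomous unpublished manuscript*

## Abstract

In the deviating mixture model $(1-\lambda)h_0+\lambda\int f(\cdot|\theta)\,dG(\theta)$, a known density $h_0$ is perturbed by a mixture with at most $K$ components. Existing inverse bounds require $h_0$ either to be distinguishable from $f$ or to be a mixture of $f$ itself, and for $K\ge2$ they hold only at a fixed true parameter. For smooth kernels that are identifiable in every order, we obtain sharp bounds for every $h_0$ under which the parameters are identifiable. At a fixed parameter the optimal exponent is $1$, $3/2$ or $2$, and we determine which case occurs. Uniformly over the model, the minimax rates for $\lambda$ and $G$ are $n^{-1/(2a)}$ and $n^{-1/(2b)}$, where $a\le 2K+1$ and $2K-1\le b\le 2K+1$ are rational and the upper limits are attained. For scalar $\theta$ we compute $a$ and $b$ for every $h_0$, by distributing atoms among finite difference formulas.

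## 1 Introduction

A density $h_0$ that was expensive to train need not be discarded when the population changes. One can keep it fixed and describe the change by a few interpretable components. This leads to the *deviating mixture model* of Do, Ho and Nguyen [1],

$$p_{\lambda G}(x)=(1-\lambda)h_0(x)+\lambda\int f(x|\theta)\,dG(\theta),\qquad \lambda\in[0,1],\quad G\in\mathcal O_K, \tag{1}$$

where $\mathcal O_K$ is the set of probability measures on $\Theta\subset\mathbb R^d$ with at most $K$ atoms. Their main results [1, Theorems 3.3 and 3.4] are the inverse bounds

$$V(p_{\lambda G},p_{\lambda^*G_*})\ge C\,\overline W_r(\lambda G,\lambda^*G_*),\qquad \overline W_r:=|\lambda-\lambda^*|+(\lambda+\lambda^*)W_r^r(G,G_*). \tag{2}$$

Here $\lambda^*>0$, with $r=1$ if $G_*$ has exactly $K$ atoms and $r=2$ otherwise. The hypothesis is *distinguishability*: $h_0$ and the derivatives of $f$ of order at most $r$, taken at any $K$ distinct points, are linearly independent.

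These bounds have two limitations. Distinguishability is a condition on a density that the user does not control. Also, $C$ depends on $(\lambda^*,G_*)$, and uniform bounds and minimax rates are left as open problems in [1]. We address both limitations.

**Relations to existing works.** Uniform results for (1) are available for one deviated component. Gadat et al. [2] treat a shifted copy of $h_0$. Do et al. [3] allow general kernels, with $h_0$ either distinguishable or equal to some $f(\cdot|\theta_0)$. For several components, [1] also has pointwise bounds when $h_0$ is a mixture of $f$.

Without $h_0$, the minimax rate for $G$ is $n^{-1/(4K-2)}$ [4, 5, 6]. Recent refinements and a survey are in [7, 8]. The tangent cone of an over-fitted mixture, including its rank constraint, is described by Le et al. [9]. To our knowledge, none of these works gives rates for an $h_0$ that is a combination of proper derivatives of $f$. We show that, among identifiable models, only such densities can change the exponents.

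We borrow several tools. Interpolation and projection arguments for comparing moments come from [5, 6]. Testing against a polynomial that follows sign changes is classical, and was used for mixtures in [10]. Sadiq and Viswanath [11] proved that a finite difference formula with real nodes gains at most one extra order of accuracy. Our main lemma is a version of their theorem that is stable under errors, allows nodes on many scales, and counts sign changes in place of nodes. The exponent $3/2$ comes from a quantitative form of the lower bound for cubature of degree three [12, 13].

**Contributions.**

1. We find the best exponent in (2) for every $h_0$, in every dimension. In particular, we give a necessary and sufficient condition for (2) when the atoms of $G_*$ are interior.
2. We prove that identifiability alone implies a uniform inverse bound, with sharp worst-case exponent $2K+1$.
3. For $d=1$, we compute both uniform exponents for every $h_0$.
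4. We derive matching minimax rates without logarithmic factors. They show that the hypothesis of [1] does not suffice for uniform root-$n$ estimation of $\lambda$.

**Organization.** Section 2 introduces densities of finite type. Section 3 states the inverse bounds and rates. Section 4 works out examples, and Section 5 discusses what remains open. All proofs are in the Supplement.

**Notation.** $V$ is the total variation distance and $W_r$ the Wasserstein distance. We write $\nu(g)=\int g\,d\nu$. The norm $\|\nu\|_{BL}$ is the supremum of $\nu(g)$ over 1-Lipschitz $g$ with $|g|\le1$. The coefficient of $y^k$ in a polynomial $P$ is $[y^k]P$, and $\phi$ is the standard Gaussian density. Constants in $\lesssim$ and $\asymp$ depend only on $f,h_0,\Theta,K$, except in pointwise statements, where they may also depend on $(\lambda^*,G_*)$.

## 2 Identifiability and densities of finite type

Throughout, $\Theta$ is compact, convex and semialgebraic with nonempty interior, such as a box or a ball. The density $h_0$ is arbitrary. The kernel satisfies two conditions.

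**A1.** $f(x|\cdot)$ is smooth on an open set $U\supset\Theta$, and $F_k(x):=\sup_{\theta\in U,\,|\alpha|\le k}|\partial_\theta^\alpha f(x|\theta)|$ is integrable for every $k$.

**A2.** The functions $\partial_\theta^\alpha f(\cdot|\theta)$, indexed by $\theta\in\Theta$ and multi-indices $\alpha$, are linearly independent.

Gaussian, Student and logistic location families satisfy both. Indeed, A2 holds for any location family satisfying A1. The Fourier transform of a linear combination is an exponential polynomial times a characteristic function, and the latter is nonzero near the origin.

**Definition 2.1.** A *jet* is a finite linear combination $S$ of functionals $g\mapsto\partial^\alpha g(\theta)$ with $\theta\in\Theta$. Put $f_S(x)=S(f(x|\cdot))$. We call $h_0$ *of finite type* if $h_0=f_T$ for some jet $T$.

By A2, $T$ is unique, and integration in $x$ gives $T(1)=1$. We write $T=\sum_iT_i$, where $T_i\ne0$ is supported at a *site* $\vartheta_i$, the sites are distinct, and $T_i$ has order $q_i$.

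**Example 2.2.** For $f(x|\theta)=\phi(x-\theta)$, the densities of finite type are those of the form $\sum_iP_i(x)\phi(x-\vartheta_i)$ with polynomials $P_i$, and $q_i=\deg P_i$. They include Gram–Charlier densities and finite mixtures of them. Densities that are not analytic, or that have polynomial tails, are not of finite type.

We call the model *identifiable* if $p_{\lambda G}=p_{\lambda'G'}$ implies $\lambda G=\lambda'G'$.

**Proposition 2.3.** *The model fails to be identifiable if and only if $h_0=f_T$ for a signed measure $T$ with at most $K$ atoms of each sign.*

The next lemma reduces inverse bounds to a problem about moments. If $h_0$ is not of finite type, set $T=0$.

**Lemma 2.4.** *There is an integer $N$ with the following property. For $p=p_{\lambda G}$ and $p'=p_{\lambda'G'}$, put*

$$\nu=\lambda G-\lambda'G',\qquad t=\lambda-\lambda',\qquad \eta=\max_{|\alpha|\le N}|(\nu-tT)(\theta^\alpha)|.$$

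*(a) $|(\nu-tT)(g)|\le C_g\,\eta$ for every smooth $g$.*

*(b) $V(p,p')\asymp\eta$, and $|p-p'|\lesssim\eta\,(F_N+h_0)$ almost everywhere.*

*(c) The functions $(p-p')/\|p-p'\|_1$ with $p\ne p'$ form a relatively compact subset of $L^1$.*

## 3 Convergence rates of density and parameter estimation

### 3.1 Density estimation

Let $X_1,\dots,X_n$ be i.i.d. from $p_{\lambda^*G_*}$. We use a minimum distance estimator in the manner of Yatracos [14].

**Theorem 3.1.** *For every $h_0$ there are functions $\psi_1,\dots,\psi_M$, bounded by one, such that a measurable minimizer $(\hat\lambda_n,\hat G_n)$ of*

$$\max_{j\le M}\Big|\int\psi_j\,p_{\lambda G}-\frac1n\sum_{i=1}^n\psi_j(X_i)\Big|$$

*satisfies $\sup_{\lambda^*,G_*}\mathbb E\,V(p_{\hat\lambda_n\hat G_n},p_{\lambda^*G_*})\le2\sqrt{M/n}$.*

The inverse bounds below apply to any estimator. In particular, whenever the MLE has Hellinger risk $O(\sqrt{\log n/n})$, as in [1, Theorem 3.1], it attains our upper rates with $n/\log n$ in place of $n$.

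### 3.2 Pointwise inverse bounds

Fix $\lambda^*\in(0,1]$ and $G_*$ with atoms $\theta_1^*,\dots,\theta^*_{k_*}$, where $k_*\le K$.

**Definition 3.2.** We call $h_0$ *tangent* at $(\lambda^*,G_*)$ if it is of finite type and, for some $\varsigma\in\{-1,1\}$, with $\varsigma=-1$ if $\lambda^*=1$,

$$\varsigma T(g)=\sum_{i=1}^{k_*}\Big[\alpha_ig(\theta_i^*)+\beta_i^\top\nabla g(\theta_i^*)+\tfrac12\operatorname{tr}\big(\Gamma_i\nabla^2g(\theta_i^*)\big)\Big]+\sum_{j=1}^m\gamma_jg(\xi_j). \tag{3}$$

Here $\Gamma_i\succeq0$, $\gamma_j>0$, and the $\xi_j$ are distinct points that are not atoms of $G_*$. With $\rho_i=\operatorname{rank}\Gamma_i$, put

$$N_1=m+\sum_i\rho_i,\qquad N_2=m+\sum_i(2\rho_i-1)_+ .$$

If both signs $\varsigma$ work, then $N_1=N_2=0$ for both, so these numbers are well defined.

**Theorem 3.3.** *Suppose that no other parameter in $[0,1]\times\mathcal O_K$ has density $p_{\lambda^*G_*}$. Let $r=1$ if $K=k_*$ and $r=2$ otherwise. Define*

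$$\kappa=\begin{cases}2&\text{if $h_0$ is tangent and }K-k_*\ge N_2,\\ 3/2&\text{if $h_0$ is tangent and }N_1\le K-k_*<N_2,\\ 1&\text{otherwise.}\end{cases}$$

*(a) For all $(\lambda,G)$, we have $V(p_{\lambda G},p_{\lambda^*G_*})\gtrsim\overline W_r(\lambda G,\lambda^*G_*)^\kappa$.*

*(b) If the atoms of $G_*$ are interior, then for all small $t>0$ there is $(\lambda_t,G_t)$ with $|\lambda_t-\lambda^*|=t$ and $V(p_{\lambda_tG_t},p_{\lambda^*G_*})\lesssim t^\kappa$.*

For interior atoms, (2) therefore holds exactly when the parameter is identifiable and $\kappa=1$. Distinguishability implies both conditions. The proof of (a) for $\kappa=1$ uses derivatives and linear independence only up to order $r$, so it also recovers (2) under the identifiability hypotheses of [1].

### 3.3 Uniform inverse bounds

We now let both parameters vary. Weights may vanish, atoms may merge, and $\lambda$ may tend to zero.

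**Theorem 3.4.** *Suppose that the model is identifiable. There are rational numbers $a\in[1,2K+1]$ and $b\in[2K-1,2K+1]$ such that the following hold.*

*(a) For all $G,G'\in\mathcal O_K$ and $0\le\lambda'\le\lambda\le 1$ with $\lambda>0$,*

$$V(p_{\lambda G},p_{\lambda'G'})\gtrsim\lambda\Big[(1-\lambda'/\lambda)^a+W_1^b(G,G')\Big].$$

*(b) For every small $\varepsilon>0$, among the pairs with $\lambda=1$ and $V\le\varepsilon$ there is one with $1-\lambda'\gtrsim\varepsilon^{1/a}$ and one with $W_1(G,G')\gtrsim\varepsilon^{1/b}$.*

*(c) We have $a=1$ if $h_0$ is not of finite type, if all $q_i=0$, or if $\sum_i(q_i+1)>2K$. Whenever $a=1$, we have $b=2K-1$ and*

$$V(p_{\lambda G},p_{\lambda'G'})\gtrsim\overline W_{2K-1}(\lambda G,\lambda'G').$$

Parts (a) and (b) determine $a$ and $b$ uniquely. We next compute them when $\Theta$ is an interval and $h_0$ is of finite type. At each site use the coordinate $y=\theta-\vartheta_i$, except at the right endpoint of $\Theta$, where $y=\vartheta_i-\theta$. Write

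$$T_i(g)=\sum_{k=0}^{q_i}c_{ik}\,\frac{\partial_y^kg(0)}{k!},\qquad \sigma_i=\operatorname{sign}\big((-1)^{q_i}c_{iq_i}\big).$$

**Definition 3.5.** An *allocation* assigns nonnegative integers $(u_i,v_i)$ to the sites, with $\sum_iu_i\le K$ and $\sum_iv_i\le K$. Writing $s_i=u_i+v_i$, we require at each site that:

- (i) $|u_i-v_i|\le1$ and $s_i\ge q_i+1$, with $s_i=1$ if $q_i=0$;
- (ii) $u_i-v_i=\sigma_i$ whenever $s_i$ is odd and either $s_i=q_i+1$ or $\vartheta_i$ is an endpoint.

The *accuracy* at a site with $q_i\ge1$ is $r_i=s_i+1$ if $\vartheta_i$ is interior, and $r_i=s_i$ if it is an endpoint.

**Theorem 3.6.** *Let $d=1$, let $h_0$ be of finite type, and suppose that the model is identifiable. If there is no allocation, then $(a,b)=(1,2K-1)$. Otherwise $\bar q:=\max_iq_i\ge1$ and*

$$a=\max_{\text{allocations}}\ \min_{i:\,q_i\ge1}\frac{r_i}{q_i}>1,\qquad b=\max\{2K-1,\ a\bar q\}\in\{2K-1,\,2K,\,2K+1\}.$$

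**Proof sketch.** To hide a change $t$ in the proportion, $\lambda G-\lambda'G'$ must imitate $tT$. Near $\vartheta_i$ it is then a finite difference formula with $u_i$ positive and $v_i$ negative weights. The weights are bounded, so the mesh is at least of order $t^{1/q_i}$, and the error should be at least of order $t^{r_i/q_i}$.

The difficulty is to prove this for all configurations of atoms. We multiply the signed measure by a polynomial that makes it positive. The Cauchy–Schwarz inequality for the resulting measure then points in the opposite direction to Newton's inequality for the polynomial. This controls the interpolation remainder on all scales at once.

### 3.4 Parameter learning rates

For lower bounds we use either of two conditions.

**A3.** $\int F_k^2/h_0<\infty$ for all $k$.

**A3′.** $\int F_k^2/\inf_{\theta\in\Theta}f(\cdot|\theta)<\infty$ for all $k$.

Condition A3′ does not involve $h_0$. It holds for the three location families named in Section 2.

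**Theorem 3.7.** *(a) If the model is identifiable and $n(\lambda^*)^2\ge1$, then uniformly in $(\lambda^*,G_*)$,*

$$\mathbb E|\hat\lambda_n-\lambda^*|\lesssim\lambda^*\big(n(\lambda^*)^2\big)^{-1/(2a)},\qquad \mathbb EW_1(\hat G_n,G_*)\lesssim\big(n(\lambda^*)^2\big)^{-1/(2b)}.$$

*(b) Suppose also that A3 holds. Then the minimax risks over $\lambda^*\in[\tau/2,\tau]$ and $G_*\in\mathcal O_K$ satisfy*

$$\inf_{\hat\lambda}\sup\mathbb E|\hat\lambda-\lambda^*|\asymp\tau(n\tau^2)^{-1/(2a)},\qquad \inf_{\hat G}\sup\mathbb EW_1(\hat G,G_*)\asymp(n\tau^2)^{-1/(2b)},$$

*uniformly in $n^{-1/2}\le\tau\le1/2$. Under A3′ in place of A3, the same holds with constants that depend on $\tau$.*

*(c) In the setting of Theorem 3.3, $\mathbb E\overline W_r(\hat\lambda_n\hat G_n,\lambda^*G_*)\lesssim n^{-1/(2\kappa)}$. If A3′ holds, $\lambda^*<1$ and the atoms are interior, then every estimator of $\lambda$ has risk $\gtrsim n^{-1/(2\kappa)}$ at one of $(\lambda^*,G_*)$ and $(\lambda_t,G_t)$, for a suitable $t\asymp n^{-1/(2\kappa)}$.*

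## 4 Examples

The minimax rates below are for fixed $\tau$. For location kernels, $0$ is interior to $\Theta$.

**Gram–Charlier densities.** Let $d=1$, $f=\phi(x-\theta)$ and $h_0=P\phi$, where $q=\deg P$ satisfies $2\le q\le2K-1$. The allocation $(K,K)$ is optimal. The minimax rates are

$$n^{-q/(4K+2)}\ \text{ for }\lambda,\qquad n^{-1/(4K+2)}\ \text{ for }G.$$

For instance, $h_0=x^4\phi(x)/3$ is distinguishable in the second order, so (2) holds at every parameter with $\lambda^*>0$. Yet for $K=3$ the minimax rate for $\lambda$ is $n^{-2/7}$.

**The role of signs.** With the same kernel, let

$$h_0=\tfrac12x^2\phi(x)+\frac1{2m}\sum_{j=1}^m\phi(x-\xi_j),$$

where $m\ge1$ and the $\xi_j\in\Theta$ are distinct and nonzero. The sites $\xi_j$ use $m$ positive atoms. If $K\ge m+2$, the best pair at $0$ is $(K-m,K-m+1)$, and $a=K-m+1$. If $K\le m+1$, there is no allocation, and $a=1$.

**The worst case.** Let $f$ be a Student location kernel on $\mathbb R^d$ and $h_0=f(\cdot|0)+c\,\partial_{\theta_1}f(\cdot|0)$. This is a density for small $c\ne0$. The construction of Lemma B.6 along the first axis, together with Theorem 3.4, gives $a=b=2K+1$. The upper limits in that theorem are thus attained for all $d$ and $K$.

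**All three pointwise rates.** Let $d=2$, $f=\phi(x-\theta)$, $G_*=\delta_0$ and $0<\lambda^*<1$. Take the ring-shaped density $h_0=\frac12\|x\|^2\phi=\phi+\frac12\Delta\phi$. Then $N_1=2$ and $N_2=3$. The rate for $\lambda$ in Theorem 3.7(c) is $n^{-1/2}$ for $K\le2$, $n^{-1/3}$ for $K=3$, and $n^{-1/4}$ for $K\ge4$.

## 5 Discussion

A black box that leaves the model identifiable can worsen the minimax rate for the deviated components from $n^{-1/(4K-2)}$ to $n^{-1/(4K+2)}$, and no further. Its effect on the deviated proportion can be much larger, from $n^{-1/2}$ down to $n^{-1/(4K+2)}$.

Three questions are not settled here. For $d\ge2$ we have no general closed formula for $a$ and $b$ outside Theorem 3.4(c). Without A3 we do not determine the optimal dependence on $\tau$. Finally, A2 excludes location-scale Gaussian kernels, so we do not improve [1, Theorem 3.5]. Sharp rates for those kernels without $h_0$ were recently obtained in [15, 16].

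---

# Supplement

We repeatedly use the identity $p_{\lambda G}-p_{\lambda'G'}=f_\nu-th_0$, where $\nu=\lambda G-\lambda'G'$ and $t=\nu(1)$.

We also use the Hermite–Genocchi formula. It expresses a divided difference of order $k$ as $1/k!$ times an average of the $k$-th derivative over the convex hull of the nodes. Divided differences of smooth functions are therefore bounded and continuous in the nodes, even when nodes coincide.

## A Proofs of Section 2

### A.1 Proof of Proposition 2.3

Suppose $f_\nu=th_0$ with $\nu\ne0$. Then $t\ne0$ by A2, and $T=\nu/t$ has the stated form. Conversely, given such a $T$, take $\lambda G$ and $\lambda'G'$ to be the positive and negative parts of a small positive multiple of $T$. ∎

### A.2 Proof of Lemma 2.4

Let $L=2K+\sum_i(q_i+1)$, $N=d(L-1)$ and $S=\nu-tT$. On each coordinate axis take $L$ nodes: the coordinates of the $2K$ atoms of $G$ and $G'$, padded by repetition if necessary, and the coordinate of each $\vartheta_i$ repeated $q_i+1$ times.

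The functional $S$ takes the same value on $g$ and on its tensor-product Hermite interpolant at these nodes. In Newton form this reads

$$S(g)=\sum_{\alpha\in\{0,\dots,L-1\}^d}S(\omega_\alpha)\,\Delta_\alpha g. \tag{4}$$

Here the $\Delta_\alpha$ are tensor-product divided differences, and the $\omega_\alpha$ are polynomials of degree at most $N$ with bounded coefficients. Since $|S(\omega_\alpha)|\lesssim\eta$, part (a) follows.

Apply (4) to $f(x|\cdot)$ times a fixed cutoff that is supported in $U$ and equals one near $\Theta$. This gives $|f_S|\lesssim\eta F_N$. If $h_0$ is of finite type, then $p-p'=f_S$. Otherwise $p-p'=f_S-S(1)h_0$, with $|S(1)|\le\eta$. This proves the upper bounds in (b).

Now take any sequence of pairs with $\eta_n>0$. Along a subsequence, the nodes and the numbers $S_n(\omega_\alpha)/\eta_n$ converge. By (4), $S_n/\eta_n$ converges on smooth functions to a finite combination $S_\infty$ of derivatives at points. It annihilates functions that vanish near $\Theta$, so it is a jet. It is nonzero because $\max_{|\alpha|\le N}|S_\infty(\theta^\alpha)|=1$.

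By dominated convergence, $(p_n-p_n')/\eta_n$ converges in $L^1$. In the finite type case the limit is $f_{S_\infty}$, which is nonzero by A2. In the other case it is $f_{S_\infty}-S_\infty(1)h_0$, which is nonzero by A2 and the definition of finite type. This proves the lower bound in (b), and also (c). ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

Choose a $1/2$-net $g_1,\dots,g_M$ inside the set in Lemma 2.4(c), and let $\psi_j=\operatorname{sign}g_j$. Every $g$ in that set has $\int\psi_jg\ge1/2$ for some $j$. Hence $V(p,p')\le\max_j|\int\psi_j(p-p')|$ for all $p,p'$ in the model.

The criterion is continuous on a compact parameter space, so a measurable minimizer exists. By the triangle inequality, its total variation error is at most

$$2\max_j\Big|\frac1n\sum_i\psi_j(X_i)-\mathbb E\psi_j(X_1)\Big|.$$

Each average has variance at most $1/n$, so the expectation is at most $2\sqrt{M/n}$. ∎

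### B.2 Proof of Theorem 3.3

The next lemma is a quantitative form of the bound of [12, 13]. The use of a common complex zero of quadratic forms follows the usual proof of Otsuki's lemma [17].

**Lemma B.1.** *Let $Y\in\mathbb R^\rho$ have mean zero and identity covariance, and take fewer than $2\rho$ values. Then $\sum_{i,j,k}(\mathbb EY_iY_jY_k)^2\ge1$.*

*Proof.* Extend $Y_1,\dots,Y_\rho$ to a real orthonormal basis of the functions of $Y$. This adds fewer than $\rho$ functions $\chi_l$. The quadratic forms $z\mapsto\mathbb E[(z^\top Y)^2\chi_l]$ therefore have a common zero $z\in\mathbb C^\rho$ of norm one. By Parseval's identity and the Cauchy–Schwarz inequality,

$$1=(\mathbb E|z^\top Y|^2)^2\le\mathbb E|z^\top Y|^4=\sum_k\big|\mathbb E[(z^\top Y)^2Y_k]\big|^2\le\sum_{i,j,k}(\mathbb EY_iY_jY_k)^2.\qquad∎$$

Write $\mu_*=\lambda^*G_*=\sum_iw_i\delta_{\theta_i^*}$.

**Proof of (a).** Suppose that $\mu_n=\lambda_nG_n\ne\mu_*$ satisfies $V_n:=V(p_{\lambda_nG_n},p_{\lambda^*G_*})=o(\overline W_r^{\,\kappa})$. Then $V_n\to0$. Compactness and identifiability of the parameter give $\mu_n\to\mu_*$.

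*Step 1: The limiting direction.* This step is the usual tangent cone computation; compare [9, Proposition 3.1]. Pass to a subsequence along which the number of atoms is fixed and the atoms converge. Let $\mu_{n,i}$ be the part of $\mu_n$ on the $s_i$ atoms tending to $\theta_i^*$, and let $\mu_{n,0}$ be the remainder. With $y=\theta-\theta_i^*$ in the $i$-th term, put

$$E_n=\mu_{n,0}(1)+\sum_{i=1}^{k_*}\Big(|\mu_{n,i}(1)-w_i|+\|\mu_{n,i}(y)\|+\mu_{n,i}(\|y\|^2)\Big).$$

Then $0<E_n\to0$. Moving each cluster to its limit and then correcting the masses shows that $\overline W_r\lesssim E_n$. For $r=1$ this uses that each cluster is a single atom. Thus $V_n=o(E_n^\kappa)$.

By Taylor's theorem, along a subsequence $(\mu_n-\mu_*)/E_n$ converges to a jet $S$ of the form on the right of (3). Its coefficients satisfy $\Gamma_i=\lim\mu_{n,i}(yy^\top)/E_n$ and

$$\sum_j\gamma_j+\sum_i\big(|\alpha_i|+\|\beta_i\|+\operatorname{tr}\Gamma_i\big)=1.$$

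The matrix $\mu_{n,i}(yy^\top)$ differs by $O(E_n^2)$ from its centered version, which has rank at most $s_i-1$. Hence

$$m+\sum_i\rho_i\le m+\sum_i(s_i-1)\le K-k_*. \tag{5}$$

*Step 2: Tangency.* Since $V_n=o(E_n)$, Fatou's lemma gives $f_S=S(1)h_0$. By A2, $S(1)\ne0$. Also $S(1)=\lim(\lambda_n-\lambda^*)/E_n$ is negative if $\lambda^*=1$. So $T=S/S(1)$, and $h_0$ is tangent with $N_1\le K-k_*$. This is a contradiction when $\kappa=1$.

*Step 3: Higher moments.* Apply Lemma 2.4 with a cutoff around $\theta_i^*$. If $P(y)$ is a homogeneous polynomial of positive degree exceeding the order of $T$ at $\theta_i^*$, we obtain

$$\mu_{n,i}(P)=O(V_n). \tag{6}$$

Some $\beta_i$ or $\Gamma_i$ is nonzero. Otherwise $\mu_*+tS$, for small $t>0$, would be another parameter with the same density. If $\Gamma_i\ne0$, then by (6)

$$E_n^2\lesssim\mu_{n,i}(\|y\|^2)^2\le\mu_{n,i}(\|y\|^4)\lesssim V_n.$$

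If $\Gamma_i=0$ and $\beta_i\ne0$, then $E_n^2\lesssim\|\mu_{n,i}(y)\|^2\le\mu_{n,i}(\|y\|^2)\lesssim V_n$. This is a contradiction when $\kappa=2$.

Finally let $\kappa=3/2$. Since $K-k_*<N_2$, (5) gives an index with $\rho_i\ge1$ and $s_i<2\rho_i$. Draw $y$ from $\mu_{n,i}/\mu_{n,i}(1)$ and project it onto the range of $\Gamma_i$. The projection has mean $O(E_n)$, and its covariance divided by $E_n$ has a positive definite limit.

After standardization, Lemma B.1 shows that some third central moment has size at least of order $E_n^{3/2}$. Central and raw third moments differ by $O(E_n^2)$. So (6) gives $V_n\gtrsim E_n^{3/2}$, again a contradiction.

**Proof of (b).** If $\kappa=1$, take $(\lambda^*-t,G_*)$. Otherwise let $Z_i$ be a centered random vector with covariance $\Gamma_i/w_i$, with $Z_i=0$ if $\rho_i=0$.

- For $\kappa=3/2$, take a linear image of the uniform law on the $\rho_i+1$ vertices of a regular simplex.
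- For $\kappa=2$, take a linear image of the uniform law on the $2\rho_i$ signed coordinate vectors. Its third moments vanish.

Define

$$\mu_t=\sum_i(w_i+t\alpha_i)\operatorname{Law}\big(\theta_i^*+t\beta_i/w_i+\sqrt t\,Z_i\big)+t\sum_j\gamma_j\delta_{\xi_j}.$$

For small $t$, this is a positive measure on $\Theta$ with mass $\lambda^*+\varsigma t\le1$. It has at most $k_*+N_1$ atoms in the first case and $k_*+N_2$ in the second, hence at most $K$. Taylor expansion gives $(\mu_t-\mu_*-\varsigma tT)(g)=O(t^\kappa)$ for every smooth $g$. Lemma 2.4(b) completes the proof. ∎

### B.3 Estimates on the line

The first lemma is a known moment comparison [4, 5]. We include its short proof.

**Lemma B.2.** *Let $\nu$ be a signed measure on a fixed bounded interval, with at most $2K$ atoms and bounded total variation. Suppose its moments of orders $0,\dots,k:=2K-1$ are $O(\eta)$, where $0<\eta\le1$. Then $\|\nu\|_{BL}=O(\eta^{1/k})$. If $\nu=G-G'$ with $G,G'$ probability measures having at most $K$ atoms each, then $W_k^k(G,G')=O(\eta)$.*

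*Proof.* Newton interpolation at the atoms gives $|\nu(g)|\lesssim\eta\|g\|_{C^k}$. Mollifying a bounded Lipschitz function at scale $\epsilon$ then gives $\|\nu\|_{BL}\lesssim\epsilon+\eta\epsilon^{1-k}$. Take $\epsilon=\eta^{1/k}$.

For the second claim, order the atoms of $G+G'$ as $y_1<y_2<\cdots$. The monotone coupling gives

$$W_k^k\lesssim\sum_j|\nu((-\infty,y_j])|\,(y_{j+1}-y_j)^k.$$

Testing $\nu$ against a smooth step across $(y_j,y_{j+1})$ bounds each term by $O(\eta)$. ∎

We need Newton's inequality in a strict form.

**Lemma B.3.** *Let $P=\sum_jA_jy^j$ be a nonzero real polynomial with only real roots. If $P$ has degree at least $k$ and vanishes at $0$ to order at most $k$, then $A_k^2>A_{k-1}A_{k+1}$, where $A_{-1}=0$.*

*Proof.* The case $k=0$ is clear. For $k\ge1$, the polynomial $Q=P^{(k-1)}$ is nonconstant and has real roots $\zeta_j$. By Rolle's theorem, a multiple root of the derivative of a real-rooted polynomial is a root of that polynomial. So if $0$ were a multiple root of $Q$, then $P$ would vanish there to order at least $k+1$.

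It follows that $Q'^2-QQ''=\sum_j(Q/(y-\zeta_j))^2$ is positive at $0$. This says $A_k^2>(1+1/k)A_{k-1}A_{k+1}$, which implies the claim. ∎

The next lemma is the main step. We work at one site of order $q\ge1$, in its coordinate $y$, and drop the index $i$. Thus $T(y^k)=c_k$, with $c_q\neq0$ and $c_k=0$ for $k>q$.

**Lemma B.4.** *Let $\nu_n$ be finitely supported signed measures of bounded total variation. Suppose their atoms tend to $0$, lie in $y\ge0$ if the site is an endpoint, and have a sequence of signs that does not depend on $n$. Suppose also that $t_n>0$, $0<\eta_n\to0$, $\eta_n=o(t_n)$, and*

$$(\nu_n-t_nT)(y^k)=O(\eta_n)\quad\text{for each }k\ge0. \tag{7}$$

*Then there is a pair $(u,v)$ satisfying (i) and (ii) of Definition 3.5, with accuracy $r$, such that $\nu_n$ has at least $u$ positive and $v$ negative atoms, and*

$$t_n=O(\eta_n^{q/r}),\qquad\|\nu_n\|_{BL}=O(\eta_n^{1/r}).$$

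*Proof.* We suppress $n$. By (7), $\nu\ne0$. Let $m$ be its number of sign changes, and let $\sigma'$ be the sign of its leftmost atom. Choose a nonzero point in each gap where the sign changes, and label these points so that $0<|z_1|\le\dots\le|z_m|\to0$. With $\omega(y)=\prod_j(z_j-y)$, the measure $\sigma'\omega\nu$ is positive.

*Step 1: Choice of $(u,v)$.* By (7), the $k$-th moment of $\sigma'\omega\nu/t$ tends to $\sigma'(-1)^mc_{m+k}$. If $m<q$, the Cauchy–Schwarz inequality gives $c_q^2\le c_mc_{2q-m}=0$, which is false. So $m\ge q$. If $m=q$, the case $k=0$ gives $\sigma'=\sigma$.

Select atoms of alternating signs, and an integer $\ell$, as follows.

- At an interior site, select one atom from each of the $m+1$ runs of equal sign, and put $\ell=2$.
- At an endpoint with $\sigma'=\sigma$, do the same, and put $\ell=1$.
- At an endpoint with $\sigma'=-\sigma$, we have $m\ge q+1$. Select one atom from each run except the first, and put $\ell=0$.

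Let $(u,v)$ count the selected positive and negative atoms. In each case (i) and (ii) hold, and $r=m+\ell\ge q+1$.

Put $\Omega=y^\ell\omega$, so that $\sigma'\Omega\nu\ge0$. List its roots with multiplicity as $y_1,\dots,y_r$, in order of increasing modulus. Let $\Pi=|y_{q+1}\cdots y_r|$. Since $|[y^k]\Omega|\lesssim|y_{k+1}\cdots y_r|$, we have

$$T(\Omega)=c_q[y^q]\Omega+o(1)\,\Pi=O(\Pi). \tag{8}$$

*Step 2: We show that $t\Pi=O(\eta)$.* At an endpoint all $z_j$ are positive. So $[y^q]\Omega$ has sign $(-1)^{q-\ell}$ and modulus at least $\Pi$. For both $\ell=0$ and $\ell=1$, we have $\sigma'c_q(-1)^{q-\ell}=-|c_q|$. By (7) and (8),

$$0\le\sigma'\nu(\Omega)\le-(|c_q|-o(1))\,t\Pi+O(\eta),$$

which proves the claim.

At an interior site, put $\varrho=|z_q|$ and $B=|z_q\cdots z_m|$. Since $|y_{q+2}|=|z_q|$, we have $\Pi\le\varrho B$. Suppose that $\eta=o(t\varrho B)$ along a subsequence. Along a further subsequence,

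$$\frac{\omega(\varrho y)}{\varrho^{q-1}B}=\prod_{j<q}\Big(\frac{z_j}\varrho-y\Big)\prod_{j\ge q}\frac{z_j-\varrho y}{|z_j|}\longrightarrow\sum_kA_ky^k.$$

The limit is real-rooted, has degree at least $q$, and vanishes at $0$ to order at most $q-1$. We have $[y^k]\omega=\varrho^{q-1-k}B\,(A_k+o(1))$ and $\varrho\to0$. So (7) yields

$$\nu(y^j\omega)=t\varrho^{j-1}B\,\big(c_qA_{q-j}+o(1)\big),\qquad j=0,1,2.$$

The Cauchy–Schwarz inequality for $\sigma'\omega\nu$ now gives $A_{q-1}^2\le A_qA_{q-2}$. This contradicts Lemma B.3 with $k=q-1$. Hence $t\Pi\le t\varrho B=O(\eta)$.

*Step 3: We show that, uniformly over smooth $g$,*

$$|(\nu-tT)(g)|\lesssim\eta\,\|g\|_{C^r[-1,1]}. \tag{9}$$

Let $Ig$ be the Hermite interpolant of $g$ at $y_1,\dots,y_r$, and let $R=g-Ig$. The coefficients of $Ig$ are $O(\|g\|_{C^r})$, so (7) gives $|(\nu-tT)(Ig)|\lesssim\eta\|g\|_{C^r}$.

The interpolation remainder satisfies $|R|\le\|g^{(r)}\|_\infty|\Omega|$. Because $\Omega\nu$ has constant sign, (7), (8) and Step 2 give

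$$|\nu(R)|\le\|g^{(r)}\|_\infty\,|\nu(\Omega)|\lesssim(t\Pi+\eta)\|g\|_{C^r}\lesssim\eta\|g\|_{C^r}.$$

Fix $k\le q$. For $1\le j\le r-k$, the function $R$ has at least $j+k$ zeros in $[-|y_{j+k}|,|y_{j+k}|]$, counted with multiplicity. By Rolle's theorem, $R^{(k)}$ has at least $j$ zeros there. We can thus select $r-k$ zeros of $R^{(k)}$ with moduli at most $|y_{k+1}|,\dots,|y_r|$, respectively. The remainder formula at these zeros gives

$$|R^{(k)}(0)|\le\|g^{(r)}\|_\infty\,|y_{k+1}\cdots y_r|\le\Pi\,\|g\|_{C^r}.$$

So $t|T(R)|\lesssim\eta\|g\|_{C^r}$ by Step 2, and (9) follows.

*Step 4: Conclusion.* Put $\epsilon=\eta^{1/r}$. Let $\chi$ be smooth, compactly supported, and equal to $y^q$ near $0$. Applying (9) to $g=\chi(\cdot/\epsilon)$ gives

$$t|c_q|\epsilon^{-q}\le|\nu(g)|+O(\eta\epsilon^{-r})=O(1).$$

This is the bound on $t$. Next, mollify a bounded 1-Lipschitz function at scale $\epsilon$. The result has $C^k$ norm $O(\epsilon^{1-k})$ for $k\ge1$. So (9) gives

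$$\|\nu\|_{BL}\lesssim\epsilon+t\epsilon^{1-q}+\eta\epsilon^{1-r}\lesssim\epsilon.\qquad∎$$

Now let $T$ be a jet on a compact interval with $T(1)=1$. Assume that it is not a signed measure with at most $K$ atoms of each sign. If an allocation exists, this assumption forces $\bar q\ge1$. Let $a(T)$ and $b(T)$ be the numbers given by the formulas in Theorem 3.6.

When allocations exist, let $r_{\max}\le2K+1$ be the largest accuracy occurring in any of them. Clearly $a(T)\bar q\le r_{\max}$. If $r_{\max}\ge2K$, the corresponding site receives at least $2K-1$ atoms. It is then the only site of positive order, and $a(T)\bar q=r_{\max}$. Therefore

$$a(T)\le b(T)=\max\{2K-1,r_{\max}\}\in\{2K-1,2K,2K+1\}. \tag{10}$$

**Lemma B.5.** *Let $\nu_n=G_n-(1-t_n)G_n'$, where $t_n\in[0,1]$ and $G_n,G_n'$ are probability measures on the interval with at most $K$ atoms each. Suppose $0<\eta_n\to0$ and $(\nu_n-t_nT)(g)=O(\eta_n)$ for each smooth $g$. Then*

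$$t_n=O(\eta_n^{1/a(T)}),\qquad W_1(G_n,G_n')=O(\eta_n^{1/b(T)}).$$

*Proof.* It suffices to find, in any subsequence, a further subsequence on which the bounds hold. If $t_n=O(\eta_n)$, apply Lemma B.2 to $G_n-G_n'=\nu_n-t_nG_n'$.

Otherwise we may assume that $\eta_n=o(t_n)$, that the atoms of $\nu_n$ converge, and that their sequence of signs is fixed. Let $\nu_{n,i}$ be the part of $\nu_n$ whose atoms tend to $\vartheta_i$, and let $\nu_{n,0}$ be the remainder. Using fixed cutoffs, we see that every moment of $\nu_{n,i}-t_nT_i$ and of $\nu_{n,0}$ is $O(\eta_n)$.

If $q_i=0$, then $\nu_{n,i}(1)/t_n\to c_{i0}$, so $\nu_{n,i}$ has an atom of sign $\sigma_i$. If $q_i\ge1$, Lemma B.4 supplies a pair $(u_i,v_i)$. Since $\nu_n$ has at most $K$ atoms of each sign, these choices form an allocation. Some site in it has $r_i/q_i\le a(T)$, and Lemma B.4 at that site gives the bound on $t_n$.

For $q_i\ge1$ we also have $\|\nu_{n,i}\|_{BL}=O(\eta_n^{1/r_i})$. Such a site uses at least two atoms. Hence $\nu_{n,0}$, and each $\nu_{n,i}-t_nT_i$ with $q_i=0$, has at most $2K$ atoms. By Lemma B.2 their norms are $O(\eta_n^{1/(2K-1)})$. Since $W_1(G_n,G_n')\lesssim\|\nu_n\|_{BL}+t_n$, the result follows from (10). ∎

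**Lemma B.6.** *Suppose an allocation exists. For all small $t>0$ there is $\nu=G-(1-t')G'$, with $G,G'\in\mathcal O_K$, such that*

$$t'\asymp t,\qquad W_1(G,G')\gtrsim t^{1/\bar q},\qquad(\nu-t'T)(\theta^k)=O(t^{a(T)})\quad\text{for each }k.$$

*Proof.* Fix an optimal allocation. Consider a site with $q\ge1$ and drop its index. For nodes $y_1<\dots<y_s$, put $\omega=\prod_j(y-y_j)$ and $\omega_j=\omega/(y-y_j)$. The interpolatory weights of the functional $c_q[y^q]$ are

$$w_j=c_q\,[y^q]\omega_j\,/\,\omega'(y_j).$$

We first choose the nodes so that $u$ weights are positive and $v$ are negative.

At an endpoint take $y_j=j$. Then $w_j$ has sign $\sigma(-1)^{j-1}$, as required.

At an interior site, translate any $s$ distinct nodes so that $0$ is one of the $s-q$ simple roots of $\omega^{(q)}$. This is the superconvergence condition of [11]. Let $A=[y^{q+1}]\omega\ne0$, and let $A_k$ be the coefficients of $\omega_j$. From $0=A_{q-1}-y_jA_q$ and $A=A_q-y_jA_{q+1}$, Lemma B.3 gives

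$$A\,A_q=A_q^2-A_{q-1}A_{q+1}>0.$$

So the weights alternate in sign, and the last one has the sign of $c_qA$. Placing the largest root of $\omega^{(q)}$ at $0$ gives $A>0$. If $s\ge q+2$, placing the second largest there gives $A<0$. This realizes every pair allowed by (i) and (ii).

To include the lower-order terms, set $T_\epsilon=\sum_{k\le q}\epsilon^{q-k}c_k[y^k]$. At an interior site, the implicit function theorem gives $\zeta(\epsilon)\to0$ with $T_\epsilon(\omega(\cdot-\zeta(\epsilon)))=0$. At an endpoint put $\zeta=0$. Let $w_j(\epsilon)\to w_j$ be the interpolatory weights of $T_\epsilon$ at the nodes $y_j+\zeta(\epsilon)$. This rule is exact for polynomials of degree less than $r$.

Take $\epsilon=t^{1/q}$. The measure $\sum_jw_j(\epsilon)\delta_{\epsilon(y_j+\zeta(\epsilon))}$ has the same moments as $tT_i$ in degrees below $r$. In each higher degree the difference is $O(t^{r/q})$.

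Add these measures over the sites, using $tT_i$ itself when $q_i=0$. The sum has total mass $t$ and at most $K$ atoms of each sign. The mass of its positive part tends to a positive constant, and we divide by that mass to obtain $\nu$. Near a site of order $\bar q$, the measure $G$ has an atom of mass $\gtrsim1$ at distance $\gtrsim t^{1/\bar q}$ from every atom of $G'$. This gives the bound on $W_1$. ∎

### B.4 Proofs of Theorems 3.4 and 3.6

The difference of densities is linear in $\nu$, so we may divide by $\lambda$. It suffices to treat $\nu=G-(1-t)G'$ with $t\in[0,1]$. By Lemma 2.4 we may replace $V$ by $\eta$. By identifiability, $\eta=0$ implies $t=0$ and $G=G'$.

*Step 1: Existence of the exponents.* Define

$$\varphi_1(\varepsilon)=\max\{t:\eta\le\varepsilon\},\qquad\varphi_2(\varepsilon)=\max\{W_1(G,G'):\eta\le\varepsilon\}.$$

Taking $G=G'$ shows that $\varphi_1(\varepsilon)\gtrsim\varepsilon$ for small $\varepsilon$.

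Next take $t=0$ and $2K$ collinear points with spacing $\epsilon$, indexed by $0\le j\le2K-1$. Let $G$ and $G'$ put mass $2^{2-2K}\binom{2K-1}j$ on the even and odd points, respectively. Then $\eta=O(\epsilon^{2K-1})$ and $W_1\ge\epsilon$. So $\varphi_2(\varepsilon)\gtrsim\varepsilon^{1/(2K-1)}$.

Both $\eta$ and $W_1$ are continuous semialgebraic functions of $t$, the weights and the atoms. By the Tarski–Seidenberg theorem, $\varphi_1$ and $\varphi_2$ are semialgebraic. A positive semialgebraic function on an interval $(0,\varepsilon_0)$ has a Puiseux expansion at $0$, so it is asymptotic to a constant times a rational power of $\varepsilon$ [18]. Write these powers as $1/a$ and $1/b$. Step 2 shows that they are positive. Parts (a) and (b) of Theorem 3.4 then follow, with $a\ge1$ and $b\ge2K-1$.

*Step 2: Projection.* Take a sequence of pairs with $0<\eta_n\to0$. Pass to a subsequence along which the normalized differences of distinct atoms of $G_n+G_n'$ converge. Choose a unit vector $e$ such that:

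- $e$ is not orthogonal to any of these limits, nor to any difference of distinct sites;
- $T_i\big((e^\top(\theta-\vartheta_i))^{q_i}\big)\ne0$ for every site.

These requirements exclude only the zero sets of finitely many nonzero homogeneous polynomials in $e$.

Let $\pi(\theta)=e^\top\theta$. For large $n$, the map $\pi$ is uniformly bi-Lipschitz on the atoms of $G_n+G_n'$. Couplings of the projections therefore lift, and

$$W_k(G_n,G_n')=O\big(W_k(\pi G_n,\pi G_n')\big)\quad\text{for every }k\ge1. \tag{11}$$

Suppose $h_0$ is of finite type. The jet $\pi T:g\mapsto T(g\circ\pi)$ has the same orders $q_i$, and the same weights at sites of order zero. By Proposition 2.3, it is not a signed measure with at most $K$ atoms of each sign. By Lemma 2.4(a), Lemma B.5 applies to the projected sequence. With (10) and (11), it shows that $t_n$ and $W_1(G_n,G_n')$ are $O(\eta_n^{1/(2K+1)})$ along the subsequence. The original sequence was arbitrary, so the powers in Step 1 are positive and $a,b\le2K+1$.

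If all $q_i=0$, or if $\sum_i(q_i+1)>2K$, then $\pi T$ has no allocation, and $a=1$. If $h_0$ is not of finite type, then $t\le\eta$, and again $a=1$.

Whenever $a=1$, each moment of $\pi G_n-\pi G_n'$ is $O(\eta_n)$. Lemma B.2 and (11) give $W_{2K-1}^{2K-1}(G_n,G_n')=O(\eta_n)$ along the subsequence. Hence $t+W_{2K-1}^{2K-1}(G,G')\lesssim\eta$ uniformly, and $b=2K-1$. Multiplying by $\lambda$ gives the bound in (c). This proves Theorem 3.4.

*Step 3: The case $d=1$.* Lemma B.5 gives $a\le a(T)$ and $b\le b(T)$. If there is no allocation, Step 1 gives the reverse inequalities. Otherwise Lemma B.6 gives $a\ge a(T)$ and $b\ge a(T)\bar q$. Together with $b\ge2K-1$ and (10), this proves Theorem 3.6. ∎

### B.5 Proof of Theorem 3.7

(a) Let $D=|\hat\lambda_n-\lambda^*|$ and $\Lambda=\max(\hat\lambda_n,\lambda^*)$, and let $V$ be the density error. Theorem 3.4(a) gives

$$D^a\lesssim V\Lambda^{a-1},\qquad W_1^b(\hat G_n,G_*)\lesssim V/\lambda^*.$$

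Either $\Lambda\le2\lambda^*$ or $\Lambda\le2D$. Hence $D\lesssim\lambda^*(V/\lambda^*)^{1/a}+V$. Theorem 3.1, Jensen's inequality and $n(\lambda^*)^2\ge1$ give both bounds.

(b) The upper bounds follow from (a). For the lower bounds, take either pair from Theorem 3.4(b) with $\varepsilon=c/(\tau\sqrt n)$. If $c$ is small, then $\lambda'\ge1/2$ by Theorem 3.4(a). Multiply both proportions by $\tau$, so that they lie in $[\tau/2,\tau]$.

Call the resulting densities $p$ and $p'$, where $p$ has proportion $\tau$. Then $V(p,p')\le c/\sqrt n$, and Lemma 2.4(b) gives

$$\chi^2(p'\,\|\,p)\lesssim\frac{c^2}n\int\frac{(F_N+h_0)^2}{h_0/2+\tau\inf_\theta f(\cdot|\theta)}.$$

The integral is bounded uniformly in $\tau$ under A3, and is finite for each $\tau$ under A3′. Choose $c$ so that $\chi^2(p'\,\|\,p)\le1/n$. Then

$$V(p^{\otimes n},p'^{\otimes n})\le\tfrac12\sqrt{(1+1/n)^n-1}<\tfrac23.$$

The first pair is separated in $\lambda$ by at least a constant times $\tau\varepsilon^{1/a}$. The second is separated in $W_1$ by at least a constant times $\varepsilon^{1/b}$. Le Cam's two-point inequality gives the lower bounds.

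(c) The upper bound follows from Theorems 3.1 and 3.3(a) and Jensen's inequality. For the lower bound, A3′ and $0<\lambda^*<1$ give $\int(F_N+h_0)^2/p_{\lambda^*G_*}<\infty$. By Theorem 3.3(b) and Lemma 2.4(b),

$$\chi^2(p_{\lambda_tG_t}\,\|\,p_{\lambda^*G_*})\lesssim t^{2\kappa}.$$

Take $t=c\,n^{-1/(2\kappa)}$ with $c$ small, and apply Le Cam's inequality as in (b). ∎
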